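# Isometric linearization of the Bellman operator: a substitute for Legendre-Fenchel duality in nonlinear dynamic programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Carpio and Kamihigashi showed that, for a class of concave dynamic programs with linear constraints, the Legendre-Fenchel transform is a sup-norm isometry that removes the maximization from the Bellman operator. We construct such an isometry for two classes of deterministic problems without this structure. The first consists of unconstrained problems on $\mathbb R^N$ whose return function is strongly concave, has a Lipschitz gradient, and satisfies a twist condition. The second consists of one-sector growth models in which production is any differentiable, concave, increasing bijection of $(0,\infty)$, utility is bounded, and relative risk aversion lies between two positive constants. On all concave functions at finite distance from the value function, the isometry conjugates the Bellman operator to the linear operator $w\mapsto\beta\,w\circ h$, where $h$ is the optimal policy. It is built from the solution of the problem and has an explicit inverse. We also show that, up to affine changes, the only isometries from one nondegenerate class of this kind onto another are the identity and the Legendre-Fenchel transform.

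**KEYWORDS** Dynamic programming; Bellman operator; Legendre-Fenchel transform; linearization; isometry

**MATHEMATICS SUBJECT CLASSIFICATIONS** 37N40; 46N10; 90C39

## 1. Introduction

The use of conjugate functions in dynamic programming (DP) goes back to Bellman and Karush [4]. Carpio and Kamihigashi [6] applied them to infinite-horizon problems with concave utility $u(c_t)$ and constraint $x_{t+1}=Ax_t-Dc_t$, where $A$, $A^{-1}$ and $D$ are nonnegative. Their 'Fast Value Iteration' rests on two properties of the Legendre-Fenchel (LF) transform $v\mapsto v_*$. It preserves sup-norm distances between concave functions, and it turns the Bellman operator $B$ into a rule without maximization:

$$(Bv)_*(p)=u_*\big((A^{-1}D)^{\mathsf T}p\big)+\beta v_*\big((A^{-1})^{\mathsf T}p/\beta\big).\tag{1}$$

Later conjugate methods [10,11] allow nonlinear dynamics, but they compute new conjugates in every iteration.

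We ask whether the linear structure is needed for an isometry with this effect to exist, or only for it to be the LF transform. Let $\hat v$ be the value function and $h$ the optimal policy, assumed invertible. We study the 'policy transform'

$$Tv=\lim_{n\to\infty}\beta^{-n}(B^nv-\hat v)\circ h^{-n}.\tag{2}$$

For smooth, strongly concave problems with a twist condition (Theorem 5.1), and for the one-sector growth model with relative risk aversion between two positive constants and, for instance, bounded utility (Theorem 6.1), we prove that

$$\|Tv-Tw\|=\|v-w\|,\qquad TBv=\beta\,(Tv)\circ h$$

for all concave $v,w$ at finite distance from $\hat v$. Thus value iteration is evaluation of the optimal policy in other coordinates. The result is global, and no stability of optimal paths is assumed. Like $v_*$, the function $Tv$ is a continuous function of $N$ variables, obtained from $v$ by one static optimization and converted back by another.

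The transform $T$ need not preserve concavity. This is the price of leaving the linear case: an isometry *onto* a nondegenerate class of concave functions is, up to affine changes, the identity or the LF transform (Theorem 7.1), and neither works for a growth model with nonlinear production.

The limit (2) is modelled on that of Koenigs [9] for analytic maps. The kernel of $T$ is a Busemann-type limit along optimal paths, as in max-plus potential theory [1]. Bellman operators are known to be linear over the max-plus semiring [7], but that notion of linearity retains the maximization. Isomorphisms between dynamic programs are studied in general in [19]. We know of no earlier result showing that (2) is an isometry, or even one-to-one, for these classes of problems. The results closest to Theorem 7.1 assume that the map preserves or reverses order [2,3,8], or concern integral metrics [12].

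Sections 2 and 3 contain preliminaries, and Section 4 introduces the policy transform. Sections 5 and 6 treat the two classes of problems. Section 7 classifies the surjective isometries. Section 8 gives two examples, and Section 9 discusses the scope of the results.

## 2. Preliminaries I: convex analysis

We use standard facts from [16] freely. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the sup norm, and $\partial v$ for the superdifferential. The *conjugate* of a proper, upper semicontinuous, concave function $g$ on $\mathbb R^N$ is

$$g_*(p)=\inf_x\{p\cdot x-g(x)\}.$$

Suppose that $U=\operatorname{int}\operatorname{dom}g$ is nonempty. Let $\mathscr C[g]$ be the set of concave functions $v:U\to\mathbb R$ with $v-g$ bounded on $U$, with the metric $\|v-w\|$. We identify each $v$ with its upper semicontinuous extension to $\mathbb R^N$.

We call $g$ *nondegenerate* if $\operatorname{dom}g_*$ also has nonempty interior. If $g=0$ on $\mathbb R^N_+$ and $g=-\infty$ elsewhere, then $g_*=g$, and $\mathscr C[g]$ is the space $\mathscr C(\mathbb R_+^N)$ of [6].

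Conjugation reverses order and satisfies $v_{**}=v$ and $(v+t)_*=v_*-t$ for $t\in\mathbb R$. This gives the following well-known fact.

**Lemma 2.1:** *If $g$ is nondegenerate, conjugation is an isometry of $\mathscr C[g]$ onto $\mathscr C[g_*]$.*

## 3. Preliminaries II: dynamic programming

Let $X\subset\mathbb R^N$ be nonempty, open and convex, and let $\beta\in(0,1)$. Let $r:X\times X\to[-\infty,\infty)$ be concave, with $-\infty$ marking infeasible transitions. The Bellman operator is

$$(Bv)(x)=\sup_{y\in X}\{r(x,y)+\beta v(y)\}.$$

The following assumption holds throughout this section and the next. We verify it in Sections 5 and 6.

**Assumption 3.1:** (i) $B$ has a concave fixed point $\hat v:X\to\mathbb R$. (ii) The supremum defining $(B\hat v)(x)$ is attained at a unique point $h(x)$, and $h$ is a homeomorphism of $X$.

Let $\mathscr C=\mathscr C[\hat v]$, so that $B$ maps $\mathscr C$ into itself. The number $(B^nw)(x)$ is the value of the problem

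$$\sup_{x_1,\dots,x_n}\ \sum_{t=0}^{n-1}\beta^tr(x_t,x_{t+1})+\beta^nw(x_n),\qquad x_0=x.\tag{3}$$

When (3) has a unique solution, we denote its terminal state by $Y_n^w(x)$. For $v\in\mathscr C$ and $s\in[0,1]$, let $v_s=(1-s)\hat v+sv$. We need the following envelope formula (cf. [14]).

**Lemma 3.1:** *Let $v\in\mathscr C$. If $Y^{v_s}_n(x)$ is defined for all $s\in(0,1)$, then*

$$\beta^{-n}(B^nv-\hat v)(x)=\int_0^1(v-\hat v)\big(Y_n^{v_s}(x)\big)\,ds.\tag{4}$$

**Proof:** The function $s\mapsto(B^nv_s)(x)$ is a supremum of affine functions whose slopes are bounded by $\beta^n\|v-\hat v\|$. Hence it is convex and Lipschitz on $[0,1]$. The slope $\beta^n(v-\hat v)(Y^{v_s}_n(x))$ of the maximizing function is a subgradient at $s$. Integrating gives (4). ■

## 4. The policy transform

Let $R_n(x,y)$ be the supremum of $\sum_{t<n}\beta^tr(x_t,x_{t+1})$ over paths with $x_0=x$ and $x_n=y$. For $\xi,y\in X$ and $v\in\mathscr C$, define

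$$k_n(\xi,y)=\beta^{-n}\big[\hat v(h^{-n}\xi)-R_n(h^{-n}\xi,y)\big],$$

$$(T_nv)(\xi)=\beta^{-n}(B^nv-\hat v)(h^{-n}\xi)=\sup_{y\in X}\{v(y)-k_n(\xi,y)\}.\tag{5}$$

**Lemma 4.1:** *The sequence $k_n$ decreases to a kernel $k:X\times X\to(-\infty,\infty]$ that is convex in $y$. For each $v\in\mathscr C$, the sequence $T_nv$ increases to a bounded function $Tv$, and*

$$(Tv)(\xi)=\sup_{y\in X}\{v(y)-k(\xi,y)\},\tag{6}$$

$$TBv=\beta\,(Tv)\circ h.\tag{7}$$

**Proof:** Since $R_n$ is concave, $k_n(\xi,\cdot)$ is convex. Since $B^n\hat v=\hat v$, we have $k_n(\xi,y)\ge\hat v(y)$. The relations

$$R_{n+1}(x,y)\ge r(x,hx)+\beta R_n(hx,y),\qquad \hat v(x)=r(x,hx)+\beta\hat v(hx)$$

give $k_{n+1}\le k_n$. Interchanging the suprema over $n$ and $y$ in (5) yields (6). The limit is bounded because $\|T_nv\|\le\|v-\hat v\|$. Finally, $T_nBv=\beta(T_{n+1}v)\circ h$, which gives (7). ■

Equation (7) is thus automatic. The difficulty is to show that no information about $v$ is lost in the limit. We call $T$ an *isometric linearization* of $B$ if, for every $v\in\mathscr C$, the function $Tv$ is continuous and

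$$v(y)=\inf_{\xi\in X}\{(Tv)(\xi)+k(\xi,y)\},\qquad\forall\,y\in X.\tag{8}$$

Formula (8) plays the role of $v_{**}=v$. Together with (6), it shows that $v\le w+t$ if and only if $Tv\le Tw+t$. An isometric linearization therefore satisfies

$$\sup(Tv-Tw)=\sup(v-w),\qquad\|Tv-Tw\|=\|v-w\|.$$

By (7) and (8), it also expresses all the value iterates through a single kernel:

$$(B^nv)(x)=\inf_{\xi\in X}\{k(\xi,x)+\beta^n(Tv)(h^n\xi)\}.$$

We verify (8) by the following criterion.

**Lemma 4.2:** *Let $v\in\mathscr C$ and $y\in X$. Suppose that there are points $\xi^n\in X$ with $Y_n^v(h^{-n}\xi^n)=y$ and $(Tv-T_nv)(\xi^n)\to0$. Then (8) holds at $y$.*

**Proof:** By (6), the infimum in (8) is at least $v(y)$. At $\xi^n$ the supremum in (5) is attained at $y$. Since $k\le k_n$,

$$(Tv)(\xi^n)+k(\xi^n,y)\le (Tv)(\xi^n)+k_n(\xi^n,y)=v(y)+(Tv-T_nv)(\xi^n).$$

The right-hand side tends to $v(y)$. ■

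## 5. Strongly concave problems

In this section $X=\mathbb R^N$, and $r$ is finite and differentiable.

**Assumption 5.1:** (i) For some $0<\alpha<\gamma$, the function $r+\frac\alpha2|\cdot|^2$ is concave and $r+\frac\gamma2|\cdot|^2$ is convex on $\mathbb R^{2N}$. (ii) (Twist) For each $y$, the map $x\mapsto\nabla_yr(x,y)$ is a bijection of $\mathbb R^N$.

Part (ii) holds, for example, if $r(x,y)=r_1(x)+r_2(y)+x\cdot My$ with $M$ invertible. Let $\theta=1-\alpha/\gamma\in(0,1)$.

Since $r$ is bounded above and the path $x,0,0,\dots$ has a finite return, the value function $\hat v$ is finite. It is concave and is a fixed point of $B$ [20, Ch. 4].

For any concave $w:\mathbb R^N\to\mathbb R$, strong concavity gives a unique maximizer in the definition of $(Bw)(x)$. The function $Bw$ is concave, and $Bw+\frac\gamma2|\cdot|^2$ is convex as a supremum of convex functions. Hence $Bw$ is differentiable, and all the maps $Y_n^w$ are defined.

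The next estimate is of a type familiar from Montrucchio [15] and Santos [17]. We need it to be uniform in $w$.

**Lemma 5.1:** *For every concave $w:\mathbb R^N\to\mathbb R$, $n\ge0$, and $x,\tilde x\in\mathbb R^N$,*

$$\beta^n|Y_n^w(x)-Y_n^w(\tilde x)|^2\le(\gamma/\alpha)\,\theta^n|x-\tilde x|^2.$$

**Proof:** The case $n=0$ is trivial. For $n\ge1$, let $\{x_t\}$ and $\{\tilde x_t\}$ be the two optimal paths. Put $\Delta_t=|x_t-\tilde x_t|$, $V_t=B^{n-t}w$, and

$$\delta_t=2V_t\big(\tfrac12(x_t+\tilde x_t)\big)-V_t(x_t)-V_t(\tilde x_t)\ge0.$$

Let $t<n$. Convexity of $V_t+\frac\gamma2|\cdot|^2$ gives $\delta_t\le\frac\gamma4\Delta_t^2$. Following the average of the two paths for one period gives

$$\delta_t\ge\tfrac\alpha4(\Delta_t^2+\Delta_{t+1}^2)+\beta\delta_{t+1}.$$

Hence $\frac\alpha4\Delta_{t+1}^2+\beta\delta_{t+1}\le\theta\delta_t$. Iterating, we obtain $\beta^{n-1}\frac\alpha4\Delta_n^2\le\theta^n\delta_0\le\theta^n\frac\gamma4\Delta_0^2$. ■

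We have $y=h(x)$ if and only if $\nabla_yr(x,y)=-\beta\nabla\hat v(y)$. By the twist condition, $h$ is a bijection. It is continuous by Lemma 5.1, and so it is a homeomorphism by invariance of domain. Thus Assumption 3.1 holds.

**Theorem 5.1:** *Under Assumption 5.1:*

(a) *$T$ is an isometric linearization of $B$.*

(b) *For all $v\in\mathscr C$ and $n\ge0$,*

$$0\le\hat v+\beta^n(Tv)\circ h^n-B^nv\le2(\gamma/\alpha)^3(\beta\theta)^n\|v-\hat v\|.$$

(c) *$T$ is the only map from $\mathscr C$ to the bounded functions on $X$ that satisfies (7) and, for some constant $C$,*

$$\|Tv-(v-\hat v)\|\le C\operatorname{Lip}(v-\hat v)^2,\qquad\forall\,v\in\mathscr C.$$

**Proof:** We begin with (b). Let $e_n=\beta^{-n}(B^nv-\hat v)$, and let $L_n$ be its Lipschitz constant. The function

$$e_0-\tfrac\gamma2|\cdot|^2=v-\big(\hat v+\tfrac\gamma2|\cdot|^2\big)$$

is concave. So if $e_0$ has gradient $p$ at $x$, then $e_0(x-p/\gamma)\le e_0(x)-|p|^2/(2\gamma)$. As $e_0$ is locally Lipschitz, it follows that $L_0^2\le4\gamma\|e_0\|$. By Lemmas 3.1 and 5.1,

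$$\beta^nL_n^2\le(\gamma/\alpha)\,\theta^nL_0^2.\tag{9}$$

Let $\ell(x,y)=\hat v(x)-r(x,y)-\beta\hat v(y)$ be the value loss, as in turnpike theory [13]. It vanishes at $y=h(x)$, and $\ell(x,y)\ge\frac\alpha2|y-h(x)|^2$. The definition of $B$ gives

$$e_{n+1}(x)=\sup_y\{e_n(y)-\beta^{-n-1}\ell(x,y)\}.$$

Therefore

$$0\le e_{n+1}(x)-e_n(hx)\le\sup_{d\ge0}\Big\{L_nd-\frac{\alpha d^2}{2\beta^{n+1}}\Big\}=\frac{\beta^{n+1}L_n^2}{2\alpha}.$$

At $x=h^{-n-1}\xi$, the difference in the middle is $(T_{n+1}v-T_nv)(\xi)$. Summing and using (9), we get

$$0\le Tv-T_nv\le\frac{\gamma^2}{2\alpha^3}\,\theta^nL_0^2\le2(\gamma/\alpha)^3\theta^n\|v-\hat v\|.\tag{10}$$

Composing with $h^n$ and multiplying by $\beta^n$ proves (b).

(a) By (10), $Tv$ is a uniform limit of continuous functions. Given a concave $w:\mathbb R^N\to\mathbb R$ and a point $y$, choose $q\in\partial w(y)$. By the twist condition there is $x$ with $\nabla_yr(x,y)=-\beta q$, and then $Y_1^w(x)=y$. Applying this successively to $v,Bv,\dots,B^{n-1}v$ shows that $Y_n^v$ is onto. Lemma 4.2 and (10) now give (8).

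(c) The bound holds for $T$ by (10) with $n=0$. Let $T'$ be any map with the stated properties. Then $T'v=\beta^{-n}(T'B^nv)\circ h^{-n}$, so

$$\|T'v-T_nv\|\le C\beta^{-n}\operatorname{Lip}(B^nv-\hat v)^2=C\beta^nL_n^2.$$

This tends to zero by (9). Hence $T'=T$. ■

## 6. The one-sector growth model

The growth model satisfies no uniform curvature bounds of the kind used above, so we argue by monotonicity instead. Let $X=(0,\infty)$. Let $r(x,y)=u(f(x)-y)$ for $y<f(x)$, and $r(x,y)=-\infty$ otherwise. Let $\mathscr S$ be the set of strictly concave functions $w:X\to\mathbb R$ whose right derivative $w'_+$ tends to $\infty$ at $0$ and to $0$ at $\infty$.

**Assumption 6.1:** (i) $f$ is a differentiable, concave, increasing bijection of $X$. (ii) $u:X\to\mathbb R$ is $C^2$, $u'>0$, and $-cu''(c)/u'(c)$ lies between two positive constants. (iii) $B$ has a fixed point $\hat v\in\mathscr S$.

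By (ii), $u'$ is a decreasing bijection of $X$. Let $I$ be its inverse. The following standard facts are proved in the Appendix.

**Lemma 6.1:** *Assume parts (i) and (ii) of Assumption 6.1.*

(a) *If $u$ is bounded, then part (iii) holds with $\hat v$ the value function.*

(b) *Let $w\in\mathscr S$. The maximizer $y$ in $(Bw)(x)$ exists, is unique, is nondecreasing in $x$, and is characterized by $u'(f(x)-y)\in\beta\,\partial w(y)$. Moreover, $Bw\in\mathscr S$ and $(Bw)'(x)=u'(f(x)-y)f'(x)$.*

In particular, $\hat v'$ is a decreasing homeomorphism of $X$, and $h^{-1}(y)=f^{-1}(y+I(\beta\hat v'(y)))$. So $h$ is an increasing homeomorphism, and Assumption 3.1 holds. For $w\in\mathscr S$, each $Y_n^w$ is defined and nondecreasing.

We now run the Euler equation backward in time. Given a stock and a price $(x_0,p_0)=(y,q)\in X^2$, define their *orbit* by

$$f(x_{n+1})=x_n+I(\beta p_n),\qquad p_{n+1}=\beta p_nf'(x_{n+1}).\tag{11}$$

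By Lemma 6.1(b) and induction, for $w\in\mathscr S$,

$$q\in\partial w(y)\ \Longrightarrow\ Y_n^w(x_n)=y\ \text{ and }\ p_n\in\partial(B^nw)(x_n).\tag{12}$$

The orbit of $(\xi,\hat v'(\xi))$ is $(h^{-n}\xi,\hat v'(h^{-n}\xi))$. We call it the *optimal history* of $\xi$.

Write $(y,q)\preceq(\tilde y,\tilde q)$ if $y\le\tilde y$ and $q\ge\tilde q$. The recursion (11) preserves this order.

**Lemma 6.2:** *For each $(y,q)\in X^2$, the limit $\Xi(y,q)=\lim_nh^n(x_n)$ exists and lies between $y$ and $(\hat v')^{-1}(q)$. Let $(\xi_n,\pi_n)$ be the optimal history of $\Xi(y,q)$. If $q\ge\hat v'(y)$, then for all $n$,*

$$h(x_{n+1})\le x_n,\qquad x_n\ge\xi_n,\qquad p_n\ge\pi_n.$$

*If $q\le\hat v'(y)$, the three inequalities are reversed.*

**Proof:** Let $\eta_n=(\hat v')^{-1}(p_n)$. Suppose that $p_n\ge\hat v'(x_n)$, that is, $\eta_n\le x_n$. Then

$$(\eta_n,p_n)\preceq(x_n,p_n)\preceq(x_n,\hat v'(x_n)).$$

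Applying (11) once to these three points gives $p_{n+1}\le\hat v'(h^{-1}\eta_n)$ and $x_{n+1}\le h^{-1}x_n$. Equivalently, $h(\eta_{n+1})\ge\eta_n$ and $h(x_{n+1})\le x_n$. The last inequality implies

$$\hat v'(x_{n+1})=u'\big(f(x_{n+1})-h(x_{n+1})\big)f'(x_{n+1})\le u'\big(f(x_{n+1})-x_n\big)f'(x_{n+1})=p_{n+1}.$$

By induction, if $q\ge\hat v'(y)$, the intervals $h^n([\eta_n,x_n])$ are nested. Their right endpoints converge to a point common to all of them. Hence $\eta_n\le\xi_n\le x_n$, which proves the claims. The other case follows by reversing every inequality. ■

The next lemma is the main step. It says that the limit $\Xi$ does not merge strictly ordered pairs.

**Lemma 6.3:** *If $y<\tilde y$ and $q>\tilde q$, then $\Xi(y,q)<\Xi(\tilde y,\tilde q)$.*

**Proof:** Since (11) preserves $\preceq$, the map $\Xi$ is nondecreasing for this order. Suppose that both values equal $\xi$. Then $\Xi=\xi$ on $[y,\tilde y]\times[\tilde q,q]$. Passing to a smaller rectangle, we may assume that the two points lie on the same side of the graph of $\hat v'$.

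Let $(x_n,p_n)$ and $(\tilde x_n,\tilde p_n)$ be their orbits, and let $(\xi_n,\pi_n)$ be the optimal history of $\xi$. Let $J_n$ be the smallest interval containing $\xi_n$, $x_n$ and $\tilde x_n$, and let $|J_n|$ be its length. By Lemma 6.2, one endpoint of $J_n$ is $\xi_n$. The other, $b_n$, equals $\tilde x_n$ for all $n$ or $x_n$ for all $n$. We call the corresponding orbit the *outer orbit*. Lemma 6.2 also gives

$$h(J_{n+1})\subset J_n,\qquad h^n(b_n)\to\xi.\tag{13}$$

Define

$$\omega_n=\prod_{j=1}^nf'(\xi_j),\qquad a_n=\omega_nI(\beta\pi_n).$$

Below, $\asymp$ means that each side is at most a constant times the other, with constants independent of the indices.

Every orbit satisfies $p_n=\beta^np_0\prod_{j=1}^nf'(x_j)$. Let $q^\circ$ be the initial price of the outer orbit. The inequalities of Lemma 6.2 then show that $\omega_n^{-1}\prod_{j=1}^nf'(b_j)$ lies between $1$ and $\pi_0/q^\circ$. Since $f'$ is monotone,

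$$\prod_{j=1}^nf'(\zeta_j)\asymp\omega_n\quad\text{uniformly over }\zeta_j\in J_j.\tag{14}$$

Say that an orbit is *confined up to $n$* if its $j$th stock lies in $J_j$ for all $j\le n$ and its initial price lies in the compact set $\{q,\tilde q\}\cup\hat v'(J_0)$. By (14), its $j$th price is $\asymp\pi_j$ for $j\le n$, uniformly over such orbits.

Take two orbits confined up to $n$. Let $\Delta$ denote their difference, and write $c_j=I(\beta p_j)$ for consumption. By (11) and the mean value theorem, $f'(\zeta_{j+1})\Delta x_{j+1}=\Delta x_j+\Delta c_j$ for some $\zeta_{j+1}\in J_{j+1}$. With $W_j=\prod_{i=1}^jf'(\zeta_i)$, we obtain

$$W_n\Delta x_n=\Delta x_0+\sum_{j<n}W_j\Delta c_j,\qquad W_n\asymp\omega_n,\qquad W_j|\Delta c_j|\asymp a_j|\Delta\log p_j|.\tag{15}$$

The last relation holds because, by Assumption 6.1(ii), the elasticity of $I$ lies between two negative constants. We apply (15) three times.

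First, compare the outer orbit with the optimal history of $\xi$. By Lemma 6.2, all the $\Delta x_j$ have one weak sign and all the $\Delta c_j$ have the other. Hence $W_n|J_n|\le|J_0|$, and $\omega_n|J_n|$ is bounded.

Second, subtract the orbit of $(y,q)$ from that of $(\tilde y,\tilde q)$. Here $\Delta x_0>0$ and $\Delta x_n\le|J_n|$. Since $x_j\le\tilde x_j$ for all $j$, we have $p_j/\tilde p_j\ge q/\tilde q>1$, and so $\Delta c_j>0$. Thus (15) and the first comparison give

$$\sum_{j=0}^\infty a_j<\infty,\qquad\inf_n\omega_n|J_n|>0.\tag{16}$$

Third, compare the optimal histories of $h^n(b_n)$ and $\xi$. By (13), the former is confined up to $n$, and its $n$th stock is $b_n$. Hence, for some constant $C$,

$$\omega_n|J_n|\le C\,|h^n(b_n)-\xi|+C\sum_{j<n}a_j\left|\log\frac{\hat v'(h^{-j}(h^nb_n))}{\hat v'(h^{-j}\xi)}\right|.$$

The logarithms are uniformly bounded by confinement. For each fixed $j$, they tend to zero as $n\to\infty$ by (13). Since $\sum_ja_j<\infty$, dominated convergence gives $\omega_n|J_n|\to0$. This contradicts (16). ■

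**Theorem 6.1:** *Under Assumption 6.1:*

(a) *$T$ is an isometric linearization of $B$, and $T_nv\to Tv$ locally uniformly for every $v\in\mathscr C$.*

(b) *If $f(x)=Ax$ with $1\le A\le1/\beta$, then $Tv=(\hat v_*-v_*)\circ\hat v'$.*

**Proof:** (a) Let $w\in\mathscr S$. By Lemma 6.3, the function $y\mapsto\Xi(y,w'_+(y))$ is strictly increasing. By Lemma 6.2, it tends to $0$ at $0$ and to $\infty$ at $\infty$. So for each $\xi\in X$ there is a unique point $Y^w(\xi)\in X$ such that this function is less than $\xi$ to its left and greater than $\xi$ to its right.

Let $\xi^n\to\xi$ in $X$. Take $y<Y^w(\xi)$, and let $(x_n,p_n)$ be the orbit of $(y,w'_+(y))$. For large $n$ we have $h^n(x_n)<\xi^n$, and then (12) gives

$$y=Y_n^w(x_n)\le Y_n^w(h^{-n}\xi^n).$$

The reverse inequality holds for large $n$ when $y>Y^w(\xi)$. Thus $Y_n^w(h^{-n}\xi^n)\to Y^w(\xi)$.

Now let $v\in\mathscr C$. Since $v-\hat v$ is bounded, the slope of $v$ tends to $0$ at $\infty$. So $v$ is nondecreasing, and $v_s\in\mathscr S$ for $s<1$. Lemma 3.1 and dominated convergence give

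$$\lim_{n\to\infty}(T_nv)(\xi^n)=\int_0^1(v-\hat v)\big(Y^{v_s}(\xi)\big)\,ds=(Tv)(\xi),\tag{17}$$

where the second equality comes from the constant sequence $\xi^n=\xi$. Since (17) holds along every convergent sequence, $Tv$ is continuous and the convergence is locally uniform.

If $v\in\mathscr C\cap\mathscr S$ and $y\in X$, take the orbit of $(y,v'_+(y))$ and put $\xi^n=h^n(x_n)$. This sequence converges in $X$ by Lemma 6.2. So (12) and Lemma 4.2 give (8). For general $v\in\mathscr C$, apply this to $v_s$ and let $s\uparrow1$, noting that both sides of (8) are nonexpansive in $v$.

(b) Let $(y,q)\in X^2$, and use the notation of Lemma 6.2. Here $p_j/\pi_j=q/\pi_0$ and $\pi_j=(\beta A)^j\pi_0\le\pi_0$. Moreover,

$$A^n(x_n-\xi_n)=y-\xi_0+\sum_{j<n}A^j\big[I(\beta p_j)-I(\beta\pi_j)\big].$$

Suppose that $q\ne\pi_0$. Since $A^jI(\beta\pi_j)\ge I(\beta\pi_0)$, the elasticity bounds on $I$ show that the sum diverges, with sign opposite to that of $q-\pi_0$. This contradicts Lemma 6.2. Hence $\hat v'(\Xi(y,q))=q$.

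It follows that $Y^w(\xi)$ maximizes $w(y)-py$, where $p=\hat v'(\xi)$. By the envelope argument of Lemma 3.1, the integral in (17) equals

$$\sup_y\{v(y)-py\}-\sup_y\{\hat v(y)-py\}=\hat v_*(p)-v_*(p).\qquad ■$$

In case (b) we have $\hat v'(h\xi)=\hat v'(\xi)/(\beta A)$, so (7) is exactly the rule (1), written in deviations from its fixed point.

## 7. Isometries between classes of concave functions

The LF transform maps one class $\mathscr C[g]$ onto another. We show that this property singles it out. The proof first recovers the order from the metric through unique midpoints, a device also used for convex bodies [18]. It then follows the strategy of [3,8] by tracking extremal functions. These must first be adjoined, since $\mathscr C[g]$ need not contain them.

**Theorem 7.1:** *Let $g$ and $\tilde g$ be nondegenerate concave functions on $\mathbb R^N$, and let $\Phi$ be an isometry of $\mathscr C[g]$ onto $\mathscr C[\tilde g]$. Then there are an affine bijection $\psi$ of $\mathbb R^N$ and an affine function $\tau$ such that either $\Phi v=v\circ\psi+\tau$ for all $v$, or $\Phi v=v_*\circ\psi+\tau$ for all $v$.*

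**Proof:** Let $U$ and $\tilde U$ be the interiors of the two domains.

*Step 1: recovering the order.* Let $\|v-w\|=2\rho$. Call $m\in\mathscr C[g]$ a midpoint if it is within $\rho$ of both $v$ and $w$. Both $(v+w)/2$ and $\min(v,w)+\rho$ are midpoints. If they coincide, then $|v-w|=2\rho$ on the connected set $U$, so $v-w$ is constant. Conversely, if $w=v+2\rho$, the only midpoint is $v+\rho$.

Thus two functions differ by a constant exactly when they have a unique midpoint. Consequently $\Phi(v+t)=\Phi v+\varepsilon(v)t$ for all $t\in\mathbb R$, with $\varepsilon(v)=\pm1$. Since $\|\Phi(v+t)-\Phi(w+t)\|$ does not depend on $t$, the sign $\varepsilon$ is constant.

If $\varepsilon=-1$, we use Lemma 2.1 to replace $g$ by $g_*$ and $\Phi$ by $v\mapsto\Phi(v_*)$. So assume that $\varepsilon=1$. For large $t$ we have $\sup(v-w)=\|v+t-w\|-t$. Hence $\Phi$ is an order isomorphism, and it preserves pointwise minima.

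*Step 2: extending $\Phi$.* Let $\mathscr U$ be the set of concave $\phi:U\to\mathbb R$ with $\phi-g$ bounded below, and define $\tilde{\mathscr U}$ likewise. For $\phi\in\mathscr U$, let

$$\bar\Phi\phi=\sup_{n\in\mathbb N}\Phi\big(\min(\phi,g+n)\big).$$

If $v\in\mathscr C[g]$, then $v\le g+n$ for large $n$, and so $\Phi(\min(v,\phi))=\min(\Phi v,\bar\Phi\phi)$. In particular,

$$v\le\phi\iff\Phi v\le\bar\Phi\phi.\tag{18}$$

An increasing limit of finite concave functions on the open convex set $\tilde U$ is either finite everywhere or identically $+\infty$. The second possibility is excluded by (18). So $\bar\Phi\phi\in\tilde{\mathscr U}$.

Every member of $\mathscr U$ is the supremum of its minorants in $\mathscr C[g]$, and similarly for $\tilde{\mathscr U}$. By (18) and its analogue for $\Phi^{-1}$, the map $\bar\Phi$ is an order isomorphism of $\mathscr U$ onto $\tilde{\mathscr U}$. It extends $\Phi$ and commutes with the addition of constants.

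*Step 3: affine functions.* We claim that $\phi\in\mathscr U$ is affine if and only if it is not the minimum of two other members of $\mathscr U$.

Suppose that $\phi=\min(\phi_1,\phi_2)$ is affine. One of the nonnegative concave functions $\phi_i-\phi$ vanishes at a point of $U$, and hence everywhere.

Suppose that $\phi$ is not affine. Then it has supergradients $p_1\ne p_2$ at points of $U$. Choose a vector $d$ and a number $s$ with $d\cdot p_1<s<d\cdot p_2$. Let $\phi_1$ be the infimum of the supporting affine functions of $\phi$ whose slopes satisfy $d\cdot p\le s$. Define $\phi_2$ likewise with $d\cdot p\ge s$. Both belong to $\mathscr U$, and $\phi=\min(\phi_1,\phi_2)$. The function $t\mapsto\phi_1(x+td)-st$ is nonincreasing, so $p_2$ is nowhere a supergradient of $\phi_1$. Hence $\phi_1\ne\phi$, and similarly $\phi_2\ne\phi$. This proves the claim.

Thus $\bar\Phi$ maps the affine members of $\mathscr U$ onto those of $\tilde{\mathscr U}$. The function $p\cdot x+t$ belongs to $\mathscr U$ exactly when $p\in\operatorname{dom}g_*$. Its image has the form

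$$\chi(p)\cdot x+\kappa(p)+t,$$

where $\chi$ is one-to-one.

*Step 4: $\chi$ and $\kappa$ are affine.* Let $l_0,l_1\in\mathscr U$ be affine and incomparable on $U$, and put $l_\lambda=(1-\lambda)l_0+\lambda l_1$ for $\lambda\in[0,1]$. If an affine $l$ majorizes $\min(l_0,l_1)$ on $U$, then the convex set

$$\{(l_0(x)-l(x),\,l_1(x)-l(x)):x\in U\}$$

misses the open positive quadrant. By separation, $l_\lambda\le l$ for some $\lambda$. The $l_\lambda$ are pairwise incomparable, so they are precisely the minimal affine majorants of $\min(l_0,l_1)$. Therefore $\bar\Phi l_\lambda=(1-\mu)\bar\Phi l_0+\mu\bar\Phi l_1$ for some $\mu\in[0,1]$.

Fix $\lambda$ and distinct $p_0,p_1\in\operatorname{dom}g_*$, and put $p_\lambda=(1-\lambda)p_0+\lambda p_1$. The functions $p_0\cdot x$ and $p_1\cdot x+t$ are incomparable for all $t$ in the open interval $\{(p_0-p_1)\cdot x:x\in U\}$. For these $t$,

$$\chi(p_\lambda)=(1-\mu)\chi(p_0)+\mu\chi(p_1),\qquad\kappa(p_\lambda)+\lambda t=(1-\mu)\kappa(p_0)+\mu\big(\kappa(p_1)+t\big).$$

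The first equation shows that $\mu$ does not depend on $t$. The second then gives $\mu=\lambda$.

Hence $\chi(p)=M^{\mathsf T}p+b$ and $\kappa(p)=a\cdot p+\kappa_0$. The matrix $M$ is invertible because $\chi$ is one-to-one on a set with nonempty interior. With $\psi(x)=Mx+a$ and $\tau(x)=b\cdot x+\kappa_0$, we have $\bar\Phi l=l\circ\psi+\tau$ for every affine $l\in\mathscr U$. Both $v$ and $\Phi v$ are the infima of their affine majorants, so $\Phi v=v\circ\psi+\tau$. ■

**Corollary 7.1:**

(a) *The isometries of $\mathscr C(\mathbb R^N_+)$ onto itself are the maps $v\mapsto v\circ M+t$ and $v\mapsto v_*\circ M+t$, where $t\in\mathbb R$ and $M$ is a nonnegative matrix with a nonnegative inverse.*

(b) *Let Assumption 6.1 hold. Suppose that an isometry $\Phi$ of $\mathscr C$ onto some $\mathscr C[\tilde g]$, with $\tilde g$ nondegenerate on $\mathbb R$, satisfies $\Phi Bv=a+\beta(\Phi v)\circ\sigma$ for all $v$, with fixed maps $a:\tilde U\to\mathbb R$ and $\sigma:\tilde U\to\tilde U$. Then $f$ is linear.*

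**Proof:** (a) In Theorem 7.1, $\psi$ must map $\mathbb R^N_+$ onto itself, and $\tau$ must be bounded there. This gives the listed maps, all of which are surjective isometries.

(b) The domains of $\hat v$ and $\hat v_*$ both have interior $X$. By Theorem 7.1, after changing $a$ and $\sigma$ we may assume that $\Phi$ is the identity or conjugation.

Fix $(y,q)\in X^2$, and let $(x,p)$ be the next point of its orbit. By altering $\hat v'$ on a compact interval and integrating, we obtain differentiable $w,\tilde w\in\mathscr C\cap\mathscr S$ that have the same value and the slope $q$ at $y$, with $\tilde w<w$ elsewhere. Then $\tilde w_*>w_*$ on $X\setminus\{q\}$. By (12), $Bw$ and $B\tilde w$ have the same value and the slope $p$ at $x$. Hence their conjugates agree at $p$.

If $\Phi$ is the identity, it follows that $\sigma(x)=y$. This is impossible, since every $y<f(x)$ leads to the same $x$ for a suitable $q$.

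So $\Phi$ is conjugation, and $\sigma(p)=q$. By (11), for every $x$ we have $\sigma(p)=p/(\beta f'(x))$ for all sufficiently large $p$. Thus $f'$ is constant. ■

## 8. Examples

### 8.1. Quadratic returns

Let $N=1$ and $r(x,y)=-\frac a2x^2+bxy-\frac d2y^2$, with $a,d>0$ and $0<b^2<ad$. Assumption 5.1 holds. We have $\hat v(x)=-\frac P2x^2$, where $P>0$ solves $P=a-b^2/(d+\beta P)$, and $h(x)=\lambda x$ with $\lambda=b/(d+\beta P)$.

The value loss is $\frac12(d+\beta P)(y-\lambda x)^2$, and $\beta\lambda^2<1$ by Lemma 5.1. Minimizing the discounted sum of losses gives

$$k(\xi,y)=\hat v(y)+\frac{(d+\beta P)(1-\beta\lambda^2)}{2\beta}(y-\xi)^2.$$

Thus $Tv$ is the sup-convolution of $v-\hat v$ with a concave quadratic. It linearizes value iteration from every $v\in\mathscr C$.

### 8.2. Logarithmic utility and Cobb-Douglas production

Let $u(c)=\log c$ and $f(x)=x^a$, with $0<a<1$. Then $h(x)=a\beta x^a$ and $\hat v(x)=\bar s\log x+\text{const}$, where $\bar s=a/(1-a\beta)$. So Assumption 6.1 holds although $u$ is unbounded.

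Along an orbit, $s_n=x_np_n$ satisfies $s_{n+1}=a(1+\beta s_n)$, and $h(x_{n+1})=x_ns_{n+1}/s_n$. Hence

$$\Xi(y,q)=y\prod_{n=0}^\infty\Big(\frac{s_{n+1}}{s_n}\Big)^{a^n},\qquad s_n=\bar s+(a\beta)^n(yq-\bar s).$$

This determines $T$ through (17). The LF transform classifies the pairs $(y,q)$ by the price $q$ alone. With diminishing returns, the lines of constant price are replaced by the level curves of this product.

## 9. Concluding comments

The existence of an isometry that removes the maximization from the Bellman operator does not depend on the linear structure of [6]. In the growth model, linear production is needed only if the isometry is also to map onto a class of concave functions, in which case it is the LF transform up to affine changes.

Two limitations should be noted. First, $T$ is constructed from $\hat v$ and $h$. It describes all the value iterates once the infinite-horizon problem is solved, but it is not an algorithm for solving that problem. Second, our theorems concern deterministic problems with invertible optimal policies. They do not cover corner solutions, which the linear theory of [6] permits.

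## Appendix

### A.1 Proof of Lemma 6.1(a)

Extend $u$ and $f$ continuously to $[0,\infty)$. The return function is then bounded, continuous and concave, and the feasibility correspondence is continuous and compact-valued with a convex graph. Under these conditions the value function $\hat v$ is a bounded, continuous, concave solution of the Bellman equation [6, Theorem 3.1], and optimal paths exist. By continuity, restricting $y$ to $(0,f(x))$ does not change the supremum when $x>0$.

The function $\hat v$ is strictly increasing, since extra output can be consumed at once. Hence optimal paths from distinct stocks have distinct consumption streams. The average of two such paths is feasible and yields at least the average consumption. Strict concavity of $u$ therefore makes $\hat v$ strictly concave.

The slope of $\hat v$ tends to $0$ at $\infty$ by boundedness. It tends to $\infty$ at $0$ because $\hat v(x)-\hat v(0)\ge u(f(x))-u(0)$, while $f(x)\ge f(1)x$ for $x\le1$ and $u'(0+)=\infty$. ■

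### A.2 Proof of Lemma 6.1(b)

The function $y\mapsto u(f(x)-y)+\beta w(y)$ is strictly concave on $(0,f(x))$. Its slope tends to $+\infty$ at the left end and to $-\infty$ at the right end. This gives existence, uniqueness and the first-order condition.

The concave function $Bw$ is touched from below at $x$ by the differentiable function $u(f(\cdot)-y)+\beta w(y)$. So it is differentiable at $x$, with the stated derivative [5].

Let $x<\tilde x$, with choices $y,\tilde y$ and consumptions $c,\tilde c$. By the first-order condition, $y<\tilde y$ implies $c<\tilde c$, and $y>\tilde y$ implies $c>\tilde c$. Since $y+c<\tilde y+\tilde c$, we conclude that $y\le\tilde y$ and $c<\tilde c$. Thus $(Bw)'(x)=u'(c)f'(x)$ is strictly decreasing.

As $x\to0$ we have $c\to0$, so $(Bw)'(x)\to\infty$. As $x\to\infty$ we have $\max(c,y)\to\infty$. Since $u'(c)\in\beta\,\partial w(y)$, it follows that $u'(c)\to0$, and so $(Bw)'(x)\to0$. Hence $Bw\in\mathscr S$. ■
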